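\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Optimal Penalties for On- and Off-Policy\\ Monotonic Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization with experience replay maximizes a surrogate objective built from on- and
off-policy samples. Iwaki and Asada (2017) bounded the off-policy error of this surrogate by
$\|Q^\pi\|_\infty/(1-\gamma)^2$ times the product of the step size and the distance to the behavior
policy, both maximized over states. We prove a product bound in which both factors are Hellinger
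distances averaged over the sampled states, and $\|Q^\pi\|_\infty$ is replaced by the range of the
one-step reward. The latter change saves up to a factor of order $1/(1-\gamma)$. For $\gamma\ge1/2$ the
bound is optimal up to an absolute constant. We also determine, to the same accuracy, the best
penalty in terms of the two expected KL divergences from which Iwaki and Asada built their trust
region metric. No multiple of that metric is a valid penalty: when only the on-policy KL divergence
of the step is constrained, the off-policy error can decay as slowly as the reciprocal of its logarithm.
\end{abstract}

\section{Introduction}

A reinforcement learning agent should be able to reuse old data, and an update should not make its
policy worse. Trust region methods address the second requirement by subtracting a penalty from a
surrogate objective, so that what remains is a lower bound on the true gain
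\citep{Kakade2002,Pirotta2013,Schulman2015}.

Reusing data brings in a third policy, the behavior policy $\beta$, besides the current policy $\pi$
and the candidate $\pi'$. \citet{Iwaki2017} showed that the off-policy penalty can be taken to be a
\emph{product} of the distances from $\pi'$ to $\pi$ and to $\beta$. It therefore vanishes with the step,
however old the data are. Their distances are maxima over all states, and their coefficient is cubic
in the horizon $1/(1-\gamma)$ in the worst case. Later work turned one of the two maxima into an
expectation, but kept the other maximum and the cubic coefficient
\citep{Queeney2021,Honari2026,Montenegro2026}.

In this paper we remove both maxima and one power of the horizon while keeping the product form
(Theorem~\ref{tm:main}). No assumption is added. The step has to be measured on the replayed states
too, and we find the cost of not doing so (Theorem~\ref{tm:two}): the penalty can then have horizon
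exponent $5/2$, and it vanishes only logarithmically with the step. A single MDP with six states shows
that both results are optimal up to constants (Theorem~\ref{tm:lower}).

\section{Preliminaries}

Let $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\rho_0,\gamma)$ be a Markov decision process (MDP) with finite state and action sets and
$\gamma\in(0,1)$. The rewards $\mathcal R(s,a)$ lie in an interval of length $R>0$, and $H=1/(1-\gamma)$.
Policies are stationary and may be deterministic. For a policy $\mu$, functions $\varphi(s,a)$ and $g(s)$,
and a signed measure $\rho$ on $\mathcal S$, write
\begin{gather*}
(\mu\varphi)(s)=\sum_a\mu(a|s)\varphi(s,a),\qquad \|\varphi\|_\mu=\big(\mu(\varphi^2)\big)^{1/2},\\
(Pg)(s,a)=\sum_{s'}\mathcal P(s'|s,a)g(s'),\qquad \ip{\rho}{g}=\sum_s\rho(s)g(s).
\end{gather*}
Thus $\|\varphi\|_\mu$ is a function of the state. The value and advantage functions satisfy
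$Q^\mu=\mathcal R+\gamma PV^\mu$, $V^\mu=\mu Q^\mu$ and $A^\mu=Q^\mu-V^\mu$, and the performance is
$\eta(\mu)=\ip{\rho_0}{V^\mu}$. The measure $\rho^\mu(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\mu,\rho_0)$ has mass $H$, so
$d^\mu=\rho^\mu/H$ is a distribution. It obeys
\begin{equation}\label{eq:flow}
\rho^\mu(s')=\rho_0(s')+\gamma\sum_{s,a}\rho^\mu(s)\mu(a|s)\mathcal P(s'|s,a),
\quad\text{that is,}\quad \ip{\rho^\mu}{g-\gamma\mu Pg}=\ip{\rho_0}{g}.
\end{equation}

Fix policies $\pi,\pi',\beta$ and a mixture coefficient $\alpha\in[0,1]$. With $\bar A=\pi'A^\pi$, the surrogate
objective is
\[
L_\alpha=\alpha\ip{\rho^\pi}{\bar A}+(1-\alpha)\ip{\rho^\beta}{\bar A}.
\]
A \emph{penalty} is an upper bound on $L_\alpha-(\eta(\pi')-\eta(\pi))$. Distances between policies are taken
state by state. The main theorem of \citet{Iwaki2017} and its Kullback--Leibler (KL) form give the
penalties
\begin{gather}
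\gamma H^2\|Q^\pi\|_\infty\max_s\|\pi'-\pi\|_1
\Big(\alpha\max_s\|\pi'-\pi\|_1+(1-\alpha)\max_s\|\pi'-\beta\|_1\Big),\label{eq:IA-TV}\\
2\gamma H^2\|Q^\pi\|_\infty\Big(\alpha\KL^{\max}(\pi\|\pi')
+(1-\alpha)\sqrt{\KL^{\max}(\pi\|\pi')\,\KL^{\max}(\beta\|\pi')}\Big).\label{eq:IA-KL}
\end{gather}

We use the Hellinger distance, $h(\mu,\nu)^2=\sum_a(\sqrt{\mu(a|s)}-\sqrt{\nu(a|s)})^2$. The inequalities of
Cauchy--Schwarz and Jensen give
\begin{equation}\label{eq:hel}
\|\mu-\nu\|_1\le2h(\mu,\nu),\qquad
h(\mu,\nu)^2\le2\big(1-e^{-\KL(\mu\|\nu)/2}\big)\le\min\{2,\KL(\mu\|\nu)\}.
\end{equation}
The step size on fresh states, the step size on replayed states, and the distance to the behavior
policy are measured by
\[
\delta_\pi=\ip{d^\pi}{h(\pi,\pi')^2},\qquad
\delta_\beta=\ip{d^\beta}{h(\pi,\pi')^2},\qquad
\varepsilon=\ip{d^\beta}{h(\beta,\pi')^2}.
\]
Each is the mean of a known function with values in $[0,2]$ under a distribution that the agent samples.

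\section{On- and Off-Policy Guarantee with Expected Divergences}

We begin with two known lemmas.

\begin{lemma}[{\citealp[Lemma 6.1]{Kakade2002}}]\label{lm:pd}
For any policies $\mu$ and $\nu$, $\ \eta(\nu)-\eta(\mu)=\ip{\rho^\nu}{\nu A^\mu}$.
\end{lemma}

\begin{lemma}\label{lm:hel}
For any policies $\mu,\nu$ and any function $\varphi$, at every state,
\[
|(\nu-\mu)\varphi|\le2h(\mu,\nu)\|\varphi\|_\mu+h(\mu,\nu)^2\max_a|\varphi|.
\]
\end{lemma}
\begin{proof}
Write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$ and apply Cauchy--Schwarz to the first term.
\end{proof}

By Lemma~\ref{lm:pd}, the error of the surrogate splits as
\begin{equation}\label{eq:split}
L_\alpha-\big(\eta(\pi')-\eta(\pi)\big)=\alpha E_\pi+(1-\alpha)E_\beta,
\qquad E_\mu=\ip{\rho^\mu-\rho^{\pi'}}{\bar A}.
\end{equation}
Call the rewards \emph{normalized} if $|\mathcal R|\le1-\gamma$. All state and action values then lie in $[-1,1]$.
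Centering the rewards does not change any advantage, and dividing the centered rewards by $RH/2$
normalizes them. A bound on $E_\mu$ for normalized rewards therefore holds in general after
multiplication by $RH/2$.

The next two lemmas compare the advantage functions and the state distributions of two policies.
The first will be used when $\beta$ is close to $\pi'$ relative to the step, and the second when it is far.

\begin{lemma}\label{lm:adv}
Let the rewards be normalized, let $\beta,\mu$ be any policies, and let $N=\ip{\rho^\beta}{h(\beta,\mu)^2}$. Then
\[
\ip{\rho^\beta}{\|A^\mu-A^\beta\|_\beta^2}^{1/2}\le18\sqrt N.
\]
\end{lemma}
\begin{proof}
Write $V,Q,A$ for $V^\mu,Q^\mu,A^\mu$, and put
\[
g=V-V^\beta,\qquad G=Q-Q^\beta=\gamma Pg,\qquad \xi=G-g=A-A^\beta.
\]
Let $\omega(v)=6-v^2$ and $F(u,v)=u^2/\omega(v)=\max_{z\in\mathbb R}\{2zu-z^2\omega(v)\}$ on $\mathbb R\times[-1,1]$.
As a maximum of convex functions, $F$ is convex. Since
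$(G,Q)=(1-\gamma)(0,H\mathcal R)+\gamma(Pg,PV)$ and $F(0,\cdot)=0$, Jensen's inequality gives
$F(G,Q)\le\gamma P[F(g,V)]$. By \eqref{eq:flow} and $F\ge0$,
\begin{equation}\label{eq:F}
\ip{\rho^\beta}{\beta F(G,Q)-F(g,V)}\le0.
\end{equation}

Let $z=g/\omega(V)$, a function of the state with $|z|\le2/5$. Completing the square and using
$Q^2-V^2=A^2+2VA$, we get
\[
F(G,Q)-F(g,V)=b^2+2z\xi+2z^2VA,\qquad
b^2:=\frac{(G-z\omega(Q))^2}{\omega(Q)}+z^2A^2 .
\]
Now $\beta\xi=\beta A=(\beta-\mu)A$. Lemma~\ref{lm:hel}, together with $|A|\le2$ and $|zA|\le|b|$, gives
\[
|z|\,|\beta A|\le2h(\beta,\mu)\|b\|_\beta+0.8\,h(\beta,\mu)^2 .
\]
Put $T=\ip{\rho^\beta}{\|b\|_\beta^2}$. By \eqref{eq:F} and Cauchy--Schwarz,
\[
T\le\ip{\rho^\beta}{(2+2|z|)\,|z|\,|\beta A|}\le5.6\sqrt{NT}+2.24N,
\]
which forces $\sqrt T\le6\sqrt N$. Finally $\xi=(G-z\omega(Q))-(Q+V)zA$, so Cauchy--Schwarz gives
\[
\xi^2\le\big(\omega(Q)+(Q+V)^2\big)b^2=(6+2QV+V^2)\,b^2\le9b^2 .\qedhere
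\]
\end{proof}

\begin{lemma}\label{lm:dist}
Let the rewards be normalized and let $\pi,\pi',\beta$ be any policies. Let
$N=\ip{\rho^\beta}{h(\beta,\pi)^2}$ and $W=\ip{\rho^\pi+\rho^\beta}{h(\pi,\pi')^2}$. Then
\[
|\ip{\rho^\beta-\rho^\pi}{\bar A}|\le14\sqrt{NW}+2W .
\]
\end{lemma}
\begin{proof}
Both sides are continuous in the policies, so we may assume that $\pi$ and $\beta$ are strictly positive.
Then $\rho^\pi$ and $\rho^\beta$ have the same support, to which we restrict all sums. Write $V,Q,A$ for
$V^\pi,Q^\pi,A^\pi$, and let $\sigma=\|A\|_\pi$ and $n=h(\beta,\pi)$. Let $\ell(u,v)=(u-v)^2/(u+v)$, with $\ell(0,0)=0$.
We claim that
\begin{equation}\label{eq:S}
S:=\sum_s\ell(\rho^\beta,\rho^\pi)\,\sigma^2\le49N .
\end{equation}

The function $\ell$ is convex and positively homogeneous on $[0,\infty)^2$, hence subadditive, and it
vanishes on the diagonal. So \eqref{eq:flow} implies
\[
\ell\big(\rho^\beta(s'),\rho^\pi(s')\big)
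\le\gamma\sum_{s,a}\mathcal P(s'|s,a)\,\ell\big(\rho^\beta(s)\beta(a|s),\rho^\pi(s)\pi(a|s)\big).
\]
Multiply by $1-V(s')^2\ge0$ and sum over $s'$. Jensen's inequality gives $Q^2\le1-\gamma+\gamma P(V^2)$,
that is, $\gamma P(1-V^2)\le1-Q^2$. Also $1-V^2=\sigma^2+\pi(1-Q^2)$. Hence
\begin{equation}\label{eq:S2}
S\le\sum_{s,a}\big[\ell(\rho^\beta\beta,\rho^\pi\pi)-\ell(\rho^\beta,\rho^\pi)\pi\big](1-Q^2).
\end{equation}
Fix $s$, and put $u=\rho^\beta(s)$, $v=\rho^\pi(s)$, $\theta=u/(u+v)$ and $z=2\theta-1$. From
$\ell(u,v)=u-3v+4v^2/(u+v)$, the bracket in \eqref{eq:S2} equals
\begin{equation}\label{eq:bracket}
uz(2-z)(\beta-\pi)+\frac{4u\theta(1-\theta)^2(\beta-\pi)^2}{\theta\beta+(1-\theta)\pi}.
\end{equation}
Cauchy--Schwarz gives $\theta(1-\theta)(\sqrt\beta+\sqrt\pi)^2\le\theta\beta+(1-\theta)\pi$. Since $0\le1-Q^2\le1$, the
second term of \eqref{eq:bracket} contributes at most $4un^2$ to the sum over $a$. For the first term,
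Lemma~\ref{lm:hel} and $|Q^2-V^2|\le\min\{1,2|A|\}$ give
\[
|(\beta-\pi)(1-Q^2)|=|(\beta-\pi)(Q^2-V^2)|\le4n\sigma+n^2 .
\]
Its coefficient satisfies both $u|z|(2-z)\le3u$ and
\[
u|z|(2-z)=\sqrt{u\,\ell(u,v)}\,\sqrt\theta\,(3-2\theta)\le\sqrt{2u\,\ell(u,v)},
\]
because $\theta(3-2\theta)^2\le2$ on $[0,1]$. The state $s$ thus contributes at most
$7un^2+4\sqrt{2u\,\ell(u,v)}\,n\sigma$ to \eqref{eq:S2}. Summing and using Cauchy--Schwarz,
$S\le7N+4\sqrt{2NS}$, which forces \eqref{eq:S}.

By Lemma~\ref{lm:hel}, $|\bar A|=|(\pi'-\pi)A|\le2h(\pi,\pi')\sigma+2h(\pi,\pi')^2$. Moreover
\[
|\rho^\beta-\rho^\pi|=\sqrt{\ell(\rho^\beta,\rho^\pi)}\sqrt{\rho^\beta+\rho^\pi}\le\rho^\beta+\rho^\pi .
\]
Cauchy--Schwarz now gives $|\ip{\rho^\beta-\rho^\pi}{\bar A}|\le2\sqrt{SW}+2W$, and \eqref{eq:S} finishes the proof.
\end{proof}

Together, these two estimates yield the product bound.

\begin{theorem}[On- and off-policy guarantee with expected divergences]\label{tm:main}
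For any policies $\pi,\pi',\beta$ and any $\alpha\in[0,1]$,
\[
\big|\eta(\pi')-\eta(\pi)-L_\alpha\big|\le\frac{R}{(1-\gamma)^2}
\Big(20\,\alpha\,\delta_\pi+50\,(1-\alpha)\sqrt{\varepsilon\,\big(\delta_\beta+\min\{\delta_\pi,\varepsilon\}\big)}\Big).
\]
\end{theorem}
\begin{proof}
Normalize the rewards. Put $X=H\delta_\pi$, $M=H\delta_\beta$ and $Y=H\varepsilon$, and let $N$ and $W=X+M$ be as in
Lemma~\ref{lm:dist}. The triangle inequality gives $\sqrt N\le\sqrt Y+\sqrt M$.

By Lemma~\ref{lm:pd}, $\ip{\rho^\beta}{\beta(A^{\pi'}-A^\pi)}=\eta(\pi)-\eta(\pi')$. Since $\pi'(A^{\pi'}-A^\pi)=-\bar A$,
\[
E_\beta=\ip{\rho^\beta}{(\beta-\pi')(A^{\pi'}-A^\pi)} .
\]
Lemma~\ref{lm:adv}, applied to $\mu=\pi'$ and to $\mu=\pi$, shows that
$\ip{\rho^\beta}{\|A^{\pi'}-A^\pi\|_\beta^2}^{1/2}\le18(\sqrt Y+\sqrt N)$.
As $|A^{\pi'}-A^\pi|\le4$, Lemma~\ref{lm:hel} and Cauchy--Schwarz give
\begin{equation}\label{eq:near}
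|E_\beta|\le40Y+36\sqrt{YN}\le76Y+36\sqrt{YM}.
\end{equation}
The first inequality holds for every behavior policy. Taking it to be $\pi$, for which $N=0$ and $Y=X$,
we obtain $|E_\pi|\le40X$. Since $E_\beta=E_\pi+\ip{\rho^\beta-\rho^\pi}{\bar A}$, Lemma~\ref{lm:dist} then gives
\begin{equation}\label{eq:far}
|E_\beta|\le40X+14\sqrt{YW}+16W\le14\sqrt{YW}+56W .
\end{equation}
If $W\le2Y$, then \eqref{eq:far} is at most $(14+56\sqrt2)\sqrt{YW}$. If $W>2Y$, then \eqref{eq:near} is at most
$(36+76/\sqrt2)\sqrt{YW}$. In both cases $|E_\beta|\le100\sqrt{Y(M+X)}$. Cauchy--Schwarz applied to
\eqref{eq:near} also gives $|E_\beta|\le100\sqrt{Y(M+Y)}$. Multiply these bounds by $RH/2$ and insert them
into \eqref{eq:split}.
\end{proof}

To pass to KL divergences, define
\[
K_\pi=\ip{d^\pi}{\KL(\pi\|\pi')},\qquad
\widetilde K=\ip{d^\beta}{\KL(\pi\|\pi')},\qquad
K_\beta=\ip{d^\beta}{\KL(\beta\|\pi')}.
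\]

\begin{corollary}\label{co:KL}
Whenever these three quantities are finite,
\begin{equation}\label{eq:KL}
\eta(\pi')-\eta(\pi)\ge L_\alpha-RH^2\Big(20\,\alpha K_\pi+50\,(1-\alpha)\sqrt{(K_\pi+\widetilde K)K_\beta}\Big).
\end{equation}
If $\pi$ and $\pi'$ are strictly positive and $\delta=\delta_\pi+\delta_\beta$, then also
\begin{equation}\label{eq:small}
\eta(\pi')-\eta(\pi)\ge L_\alpha-RH^2\Big(K_\pi+(1-\alpha)\big(7\sqrt{\delta\varepsilon}+8\delta\big)\Big).
\end{equation}
\end{corollary}
\begin{proof}
The first bound follows from Theorem~\ref{tm:main} and \eqref{eq:hel}. For the second, write the error
\eqref{eq:split} as $E_\pi+(1-\alpha)\ip{\rho^\beta-\rho^\pi}{\bar A}$. As in \eqref{eq:far}, the last inner product is at most
$RH^2(7\sqrt{\delta\varepsilon}+8\delta)$. Shift the rewards into $[0,R]$ and let $w=\pi'/\pi$. For nonnegative rewards,
\citet[Section 3.4]{Ghosh2020} show that
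$\eta(\pi')-\eta(\pi)\ge\ip{\rho^\pi}{\pi(Q^\pi\log w)}$; this is $\prod_jw_j\ge1+\sum_j\log w_j$ applied to the
likelihood ratio of each reward. Hence
$E_\pi\le\ip{\rho^\pi}{\pi(Q^\pi(w-1-\log w))}\le RH^2K_\pi$.
\end{proof}

\begin{remark}\label{rm:compare}
These lower bounds on $\eta(\pi')-\eta(\pi)$ vanish at $\pi'=\pi$, so maximizing any of them over a class
containing $\pi$ never decreases the performance. Replacing the expectations in \eqref{eq:KL} by maxima
gives \eqref{eq:IA-KL} with $71R$ in place of $2\gamma\|Q^\pi\|_\infty$. Since $\mathcal R=Q^\pi-\gamma PV^\pi$, the range of the
rewards is at most $4\|Q^\pi\|_\infty$, whereas $\|Q^\pi\|_\infty$ can be of order $RH$ even for centered rewards.
For $\gamma\ge1/2$, then, \eqref{eq:KL} implies \eqref{eq:IA-KL} up to an absolute constant and can gain a factor
of order $H$ before any gain from averaging. For a buffer filled by several behavior policies, the
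error is the weighted sum of their terms $E_\beta$, and the theorem applies to each.
\end{remark}

As a tractable substitute for the maxima in \eqref{eq:IA-KL}, \citet{Iwaki2017} proposed the metric
\begin{equation}\label{eq:metric}
\alpha K_\pi+(1-\alpha)\sqrt{K_\pi K_\beta},
\end{equation}
and their algorithm constrains $K_\pi$ alone. Apart from constants, \eqref{eq:KL} differs from
\eqref{eq:metric} only by $\widetilde K$. The next theorem states what can be guaranteed without that term.

\begin{theorem}[Guarantee without measuring the step on replayed states]\label{tm:two}
For $x,y>0$, let
\[
m=\min\Big\{1,\ \frac{Hy}{\log(1+y/x)}\Big\},\qquad
\Psi(x,y)=\alpha\min\{1,x\}+(1-\alpha)\min\{m,\sqrt{my}\}.
\]
If $K_\pi\le x$ and $K_\beta\le y$, then $\ |\eta(\pi')-\eta(\pi)-L_\alpha|\le160\,RH^2\,\Psi(x,y)$.
\end{theorem}
\begin{proof}
Write $d'=d^{\pi'}$, $h=h(\pi,\pi')$ and $\lambda=\log(1+y/x)$. Since $\lambda\le y/x$, we have $m\ge\min\{1,Hx\}$.

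Let $\mu\in\{\pi,\beta\}$. As $K_\mu<\infty$, every state reachable under $\mu$ is reachable under $\pi'$, so
$\KL(d^\mu\|d')<\infty$. Applying joint convexity, data processing and the chain rule to \eqref{eq:flow} gives
$\KL(d^\mu\|d')\le\gamma(\KL(d^\mu\|d')+K_\mu)$, that is, $\KL(d^\mu\|d')\le\gamma HK_\mu$.
The Donsker--Varadhan inequality therefore yields, for every $\psi:\mathcal S\to[-\infty,\infty)$,
\begin{equation}\label{eq:DV}
\ip{d^\mu}{\psi}\le\gamma HK_\mu+\log\ip{d'}{e^\psi}.
\end{equation}
Take $\mu=\pi$ and $\psi=-\KL(\pi\|\pi')/2$. Since $\gamma H+1/2\le H$, we get $\ip{d'}{e^\psi}\ge e^{-Hx}$, and \eqref{eq:hel} gives
\begin{equation}\label{eq:dprime}
\ip{d'}{h^2}\le2(1-e^{-Hx})\le2\min\{1,Hx\}\le2m .
\end{equation}

Now let $\varphi:\mathcal S\to[-1,1]$ satisfy $\varphi^2\le h^2$. The exponential series gives
$e^{\pm\lambda\varphi}\le1\pm\lambda\varphi+(e^\lambda-1)\varphi^2$. Using \eqref{eq:DV} with $\mu=\beta$ and $\psi=\pm\lambda\varphi$,
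then $\log(1+t)\le t$ and \eqref{eq:dprime},
\[
\lambda\,|\ip{d^\beta-d'}{\varphi}|\le Hy+(e^\lambda-1)\,2Hx=3Hy .
\]
Also $|\ip{d^\beta-d'}{\varphi}|\le2$. Hence $|\ip{d^\beta-d'}{\varphi}|\le3m$.

The choice $\varphi=h^2/2$, with \eqref{eq:dprime}, gives $\delta_\beta\le8m$. By \eqref{eq:hel},
$\delta_\pi\le2\min\{1,x\}\le2m$ and $\varepsilon\le y$. Theorem~\ref{tm:main} with $\alpha=1$ and with $\alpha=0$ now gives
\[
|E_\pi|\le40RH^2\min\{1,x\},\qquad |E_\beta|\le50RH^2\sqrt{10my}\le160RH^2\sqrt{my}.
\]
Finally $|\bar A|\le\frac{RH}{2}\|\pi'-\pi\|_1\le RH\min\{1,h\}$, so we may choose $\varphi=\bar A/(RH)$. This gives
$|E_\beta|\le3RH^2m$, and \eqref{eq:split} completes the proof.
\end{proof}

\section{Worst-Case Examples}

We now show that Theorems~\ref{tm:main} and \ref{tm:two} have the right order, and compare them with
earlier bounds. All examples use one MDP, with states $s_0,s_+,s_-,o,\top,\bot$ and one action for each
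state. From $s_0$, $s_+$ and $s_-$, an action leads to the state that it names. The states $o,\top,\bot$ are
absorbing. The reward is $1$ in $\top$, $-1$ in $\bot$ and $0$ elsewhere, so $R=2$ and $\|Q^\pi\|_\infty=H$.
The three policies agree wherever we do not specify them. We use the fact that a coin with
probabilities $(1\pm t)/2$ has KL divergence at most $t^2$ from a fair coin.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{tm:lower}
Fix $\gamma\in(0,1)$ and $\alpha\in[0,1]$. In this MDP, $\rho_0,\pi,\pi',\beta$ can be chosen as follows.
\begin{enumerate}
\item[(a)] Given $x,y\in(0,1]$, they can be chosen so that $\delta_\pi,\delta_\beta\le x$, $\varepsilon\le y$, and
\[
L_\alpha-(\eta(\pi')-\eta(\pi))\ge\tfrac{\gamma^3}{16}RH^2\big(\alpha x+(1-\alpha)\sqrt{xy}\big).
\]
\item[(b)] Given $x,y>0$, they can be chosen so that $K_\pi\le x$, $K_\beta\le y$, and
\[
L_\alpha-(\eta(\pi')-\eta(\pi))\ge\tfrac{\gamma^3}{16}RH^2\,\Psi(x,y).
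\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use three constructions.

\emph{Construction A.} Start in $s_0$ with probability $p$, and in $o$ otherwise. At $s_0$, the policy $\pi$
stays, while $\pi'=\beta$ stays or moves to $\top$ with probability $1/2$ each. Then $\bar A(s_0)=\gamma H/2$,
$\rho^\pi(s_0)=pH$ and $\rho^{\pi'}(s_0)=p/(1-\gamma/2)$. Hence
\[
E_\pi\ge\gamma^2H^2p/4,\qquad E_\beta=0,\qquad \delta_\beta\le\delta_\pi\le K_\pi=p\log2,\qquad \varepsilon=K_\beta=0 .
\]

\emph{Construction B.} Use the same initial distribution. At $s_0$, the policy $\beta$ stays, $\pi$ moves to
$\top$ or $\bot$ with equal probabilities, and $\pi'$ does so with probabilities $(1+t)/2$ and $(1-t)/2$. Then
$\bar A(s_0)=\gamma Ht$, $\rho^\beta(s_0)=pH$ and $\rho^\pi(s_0)=\rho^{\pi'}(s_0)=p$. Hence
\[
E_\pi=0,\qquad E_\beta=\gamma^2H^2pt,\qquad \delta_\pi\le\delta_\beta\le pt^2,\qquad \varepsilon=2p .
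\]

\emph{Construction C.} Start in $s_0$, and let $0<p\le q\le1/2$. The policy $\pi$ moves
$s_0\to o$, $s_+\to\top$ and $s_-\to\bot$. From $s_0$, the policy $\pi'$ enters each of $s_\pm$ with probability $p/2$,
the policy $\beta$ enters each with probability $q/2$, and both otherwise go to $o$. From $s_\pm$, the policy
$\pi'$ moves to $s_-$ or $s_+$ with equal probabilities, and $\beta$ does so with probabilities $(1+t)/2$ and
$(1-t)/2$. Then $\bar A(s_\pm)=\mp\gamma H$, and $\bar A=0$ elsewhere. Both $\rho^\pi$ and $\rho^{\pi'}$ give equal mass to
$s_+$ and $s_-$, while $\rho^\beta(s_-)-\rho^\beta(s_+)=\gamma^2Hqt$. Also $d^\pi(s_0)=d^\beta(s_0)=1/H$ and
$d^\beta(\{s_+,s_-\})=\gamma q$. Hence
\begin{gather*}
E_\pi=0,\qquad E_\beta=\gamma^3H^2qt,\qquad \delta_\pi,\delta_\beta\le2q,\\
K_\pi=\frac1H\log\frac1{1-p}\le\frac{2p}H,\qquad
\varepsilon\le K_\beta\le\frac qH\log\frac qp+qt^2 .
\end{gather*}

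Each claimed bound is a sum of an on-policy and an off-policy term, and in each construction one of
$E_\pi,E_\beta$ is zero. By \eqref{eq:split}, it suffices to attain each term separately with $\gamma^3/8$ in place
of $\gamma^3/16$, and to use the construction for the larger one. Construction A with $p=\min\{1,x\}$ does
this for both on-policy terms.

For the off-policy term of (a), use C with $p=q=x/2$ and $t=\sqrt{y/x}$ if $y\le x$. If $y>x$, use B with
$p=y/2$ and $t=\sqrt{x/y}$. The constraints hold, and $E_\beta\ge\gamma^3H^2\sqrt{xy}/2$.

For the off-policy term of (b), use C with
\[
p=\tfrac12\min\{1,Hx\},\qquad q=\tfrac12m,\qquad t=\min\{1,\sqrt{y/m}\}.
\]
Then $p\le q$, $K_\pi\le x$ and $qt^2\le y/2$. Let $\lambda=\log(1+y/x)$. If $Hx\ge1$, then $q=p$. Otherwise
$q/p\le(e^\lambda-1)/\lambda\le e^\lambda$. In both cases $(q/H)\log(q/p)\le q\lambda/H\le y/2$, so $K_\beta\le y$.
Finally $E_\beta=\gamma^3H^2\min\{m,\sqrt{my}\}/2$.
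\end{proof}

For $\gamma\ge1/2$, the least valid penalty under either set of constraints is thus known up to an
absolute constant, uniformly in $\gamma,\alpha,x,y$.

\begin{corollary}\label{co:metric}
For any $\gamma\in(0,1)$ and $\alpha<1$, no multiple of the metric \eqref{eq:metric} is a valid penalty for all
policies, even in this one MDP.
\end{corollary}
\begin{proof}
Fix $y$ and let $x\to0$ in the last construction, which starts in $s_0$. The error is at least a positive
constant times $1/\log(1/x)$, while \eqref{eq:metric} is $O(\sqrt x)$.
\end{proof}

\begin{remark}
Omitting $\widetilde K$ is costly even for recent data. If $x=y\le1/H$, then $RH^2\Psi$ has order
$R\,(\alpha H^2+(1-\alpha)H^{5/2})\,x$, while the extra constraint $\widetilde K\le x$ reduces the penalty to $O(RH^2x)$.
The results also show how to choose $\alpha$ in the worst case. For $\gamma\ge1/2$ and $x\le1$, the error stays
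of the on-policy order $RH^2x$ exactly when $1-\alpha=O(\sqrt{x/y})$ under the constraints of (a), and exactly
when $1-\alpha=O(x/\min\{m,\sqrt{my}\})$ under those of (b).
\end{remark}

\subsection{Comparison with Total Variation Bounds}

\citet[Theorem 1]{Queeney2021} sharpened \eqref{eq:IA-TV}. For $\alpha=0$ their penalty is
\begin{equation}\label{eq:GePPO}
\gamma H^2\,\|\bar A\|_\infty\,\ip{d^\beta}{\|\pi'-\beta\|_1}.
\end{equation}
Take $\alpha=0$ and $0<t\le1/2$, and start in $s_0$. There, let $\pi=\pi'$ choose between $s_+$ and $s_-$ uniformly,
and let $\beta$ choose $s_\pm$ with probability $(1\pm t)/2$. At $s_\pm$, let $\pi$ choose between $\top$ and $\bot$
uniformly, and let $\pi'=\beta$ choose $\top$ with probability $(1\pm t)/2$ and $\bot$ otherwise. Then
$\bar A(s_\pm)=\pm\gamma Ht$ and $K_\pi,\widetilde K,K_\beta\le t^2/H$. The error and the penalties are as follows.
\begin{center}
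\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
True error & Theorem~\ref{tm:main} or \eqref{eq:KL} & Queeney et al.\ \eqref{eq:GePPO} & Iwaki and Asada \eqref{eq:IA-TV}\\
\hline
$\gamma^2Ht^2$ & $\le142\,Ht^2$ & $\gamma^2H^2t^2$ & $\gamma H^3t^2$\\
\hline
\end{tabular}
\end{center}

The change of distance is needed for the gain in the horizon, because \eqref{eq:IA-TV} has the right
order in its own terms. To see this, start in $s_0$, where $\beta$ stays, and $\pi=\pi'$ moves to $s_+$ with
probability $t$ and otherwise stays. At $s_+$, let $\pi$ stay, and let $\pi'=\beta$ move to $\bot$ with probability
$t$ and otherwise stay. As $t\to0$ we have $E_\beta\sim\gamma^2H^3t^2$, and \eqref{eq:IA-TV} equals $4\gamma H^3t^2$.
For such rare new actions the total variation penalties are smaller than ours, and one can use the
smaller bound for each of $E_\pi$ and $E_\beta$. If instead $\pi'(a|s)\ge c>0$ everywhere, then
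$h(\mu,\pi')^2\le\|\mu-\pi'\|_1^2/c$ for every $\mu$, and Theorem~\ref{tm:main} gives \eqref{eq:IA-TV} itself with
$71R/c$ in place of $\gamma\|Q^\pi\|_\infty$.

\section{Related Works}

The surrogate $L_\alpha$, the product form and the metric \eqref{eq:metric} are due to \citet{Iwaki2017}, who built
on \citet{Pirotta2013} and \citet{Schulman2015}. The closest later result is \eqref{eq:GePPO}, which extends
the on-policy bound of \citet{Achiam2017}. \citet{Honari2026} use a bound of the same form, and
\citet{Montenegro2026} adapt it to stale advantages and multiple importance weighting. All of these
retain the factor $\|\bar A\|_\infty$, a maximum over states that can be of order $RH$ times the step.
\citet{Meng2022} give a product bound with maximal KL divergences. Their algorithm and that of
\citet{Queeney2021} already measure the step on replayed states. Our results quantify what this gains.

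Our contribution concerns $\alpha<1$. For $\alpha=1$, the penalty $RH^2K_\pi$ follows from \citet{Ghosh2020}, as in
the proof of Corollary~\ref{co:KL}, and other on-policy bounds with expected KL divergence appear in
\citet{Li2022} and \citet{Shi2023}. \citet{Li2025} use the KL chain rule to save a square root of the horizon
for two policies, with bounds that involve maximal divergences. These results do not treat a third policy.

Several tools are borrowed. Saving horizon factors through the total variance of the value function
is familiar from \citet{Azar2013}, and \citet{Foster2024} combine it with a Hellinger change of measure in
imitation learning. The convex potentials in Lemmas~\ref{lm:adv} and \ref{lm:dist} follow the Bellman function
method for Carleson embedding inequalities \citep{Nazarov2001}. The exponential moment estimate in
Theorem~\ref{tm:two} is the one behind the inequality of \citet{Bennett1962}.

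\section{Conclusion and Outlook}

The mixture surrogate admits a product penalty that uses only expectations over sampled states and
is quadratic in the horizon, and this order is optimal. The metric of \citet{Iwaki2017} is not a valid
penalty as it stands, but a multiple of it becomes one once the step is also measured on the replay
buffer. We determined the optimal order without that measurement as well. Our constants are far from
those of the lower bounds, so the numerical gain appears only for long horizons, and finding the best
constants is open. The analysis also assumes exact advantages. Extending it to a learned critic, and
testing \eqref{eq:small} as a trust region, are natural next steps.

\end{document}
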